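# THE SMOOTHED NUMBER OF STAGES OF DISCOUNT ITERATION IN THE LQR

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

This paper determines how many discounted problems are needed to reach the undiscounted Linear-Quadratic Regulator (LQR) from an unstable policy, once the system is randomly perturbed. We study the $\gamma$-iteration of Agazzi and Chen [1], with each stage solved exactly or to a sufficiently small tolerance. Fix the number $m$ of inputs and a lower bound on the initial discount factor, and add Gaussian noise of standard deviation $\sigma$ to each entry of *any* real system. We show that the expected number of stages is $O(\sigma^{-(2m+2)/(2m+1)})$, whatever the dimension, norm or optimal cost of the system. The exponent, which is $4/3$ for a single input, is optimal. Existing bounds grow with the optimal cost, which can be exponential in the dimension even after the perturbation.

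**Notation.** We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, $\varrho(\cdot)$ for the spectral radius, and $M^+$ for the pseudoinverse. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $m$ and on the parameters $\theta,\bar r$ introduced below.

### 1.1. Preliminaries and Background.

#### 1.1.1. *The Linear-Quadratic Regulator.*

Let $x_{t+1}=Ax_t+Bu_t$ be controllable, with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$, and set $W=[A\;B]$. We describe a discount factor by its *radius* $r=\gamma^{-1/2}\ge1$. The policy $u=Kx$ has cost

$$C_r(K)=\mathbb E\sum_{t\ge0}r^{-2t}\left(|x_t|^2+|u_t|^2\right),\qquad \mathbb E[x_0x_0^\intercal]=I .$$

Other cost matrices are treated in Remark 3.1. Let $P_r$ be the optimal value matrix, $K_r$ the optimal gain, and $H_r=I+r^{-2}B^\intercal P_rB$. The Riccati equation says that, for all complex $y=(x,u)$ and $y'=(x',u')$,

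$$y'^*y+r^{-2}(Wy')^*P_r(Wy)-x'^*P_rx=(u'-K_rx')^*H_r(u-K_rx).\tag{1.1}$$

The cost $C_r(K)$ is finite exactly when $\varrho(A+BK)<r$. We write $\varrho_r=\varrho(A+BK_r)$ and call $\mu(r)=r-\varrho_r>0$ the *margin*.

#### 1.1.2. *The $\gamma$-Iteration.*

> **Algorithm 1** $\gamma$-iteration with safety factor $\theta\in(0,1]$
>
> **Input:** a gain $K$ and a radius $r>\max\{1,\varrho(A+BK)\}$.
>
> **while** $r>1$ **do**
> 1. Minimize $C_r$, starting from $K$, and call the result $K$.
> 2. $r\leftarrow\max\{1,\;r-\theta\,(r-\varrho(A+BK))\}$.
>
> **end while**
>
> Minimize $C_1$, starting from $K$.

The update of [1] is $\theta=1$. For $\theta<1$ every stage starts with finite cost, so policy gradient solves it to any tolerance [1, 8]. We fix an upper bound $\bar r>1$ on the initial radius.

**Definition 1.** A *schedule* with $N$ stages is a sequence $\bar r\ge r_0>\dots>r_N=1$, which may depend on $(A,B)$.

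(1) It is *fast* if $r_{k+1}\le\max\{1,r_k-\theta\mu(r_k)\}$ for all $k<N$.

(2) It is *feasible* if $r_{k+1}\ge\varrho_{r_k}$ for all $k<N$.

Feasibility is necessary for each optimal policy to have finite cost in the next problem. With exact solves, Algorithm 1 produces a schedule that is both fast and feasible.

With inexact solves, the schedule is still fast, with $\theta/2$ in place of $\theta$, once the tolerance is below a system-dependent threshold. Indeed, (1.1) gives $C_r(K)-C_r(K_r)\ge\|K-K_r\|_F^2$, the spectral radius is continuous, and $\mu$ has a positive minimum on $[1,\bar r]$.

#### 1.1.3. *Smoothed Analysis.*

Following Spielman and Teng [14], we let an adversary choose the system and then perturb it.

**Definition 2.** For $0<\sigma\le1/2$, a *$\sigma$-smoothed system* is $W=[A_0\;B_0]+\sigma\Xi$, where $A_0,B_0$ are arbitrary real matrices and $\Xi$ has independent real $N(0,1)$ entries.

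Such a system is almost surely controllable. The perturbation has operator norm of order $\sigma\sqrt n$.

### 1.2. Related Works.

Fazel et al. [8] proved that policy gradient solves the LQR from a stabilizing policy. Several works remove this assumption by raising the discount factor. Lamperski [9] gives an asymptotic guarantee. With $J=\operatorname{Tr}P_1$ and initial discount factor $\gamma_0$, Agazzi and Chen [1] bound the number of stages by $J\log(1/\gamma_0)$. Perdomo, Umenberger and Simchowitz [11] prove the bound $64J^4\log(1/\gamma_0)$ for a model-free update. Zhao, Fu and You [17] give an explicit update whose bound is linear in the cost. Extensions to nonlinear policies and to the unstable subspace appear in [6] and [15].

These stage bounds are at least linear in $J$, which can be exponential in $n$ [16]. With few inputs this happens even for Gaussian systems (Remark 3.2). Our argument does not use the size of $P_r$. It uses the area of the holomorphic curve that Martin and Hermann [10] attach to a linear system.

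Smoothed bounds for a different homotopy method, for polynomial systems, are due to Bürgisser and Cucker [4]. Our main estimate is related to the bound of Sankar, Spielman and Teng [12] for the inverse of a Gaussian matrix applied to a fixed vector. Here the vector depends on the matrix. Moreover, the noise is real while the spectral parameter is complex, a difficulty also met in [3]. We handle both points by adapting Edelman's partial real Schur decomposition [7].

### 1.3. Contributions.

Throughout, let

$$\kappa=\frac{2m+2}{2m+1}.$$

For fixed $m$, $\theta$ and $\bar r$, we prove the following.

- (*Smoothed upper bound*) On a $\sigma$-smoothed system, every fast schedule has $\mathbb EN\lesssim\min\{\sigma^{-\kappa},\,n\log(1/\sigma)\}$. For one input and noise of constant operator norm, this is $O(n^{2/3})$.
- (*Optimal exponent*) For small $\sigma$, there is a $\sigma$-smoothed system on which every feasible schedule starting at $\bar r$ has $\mathbb EN\gtrsim(\sigma\log^2(1/\sigma))^{-\kappa}$.
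- (*Deterministic bound*) On a controllable system at distance $\tau$ from unstabilizability, every fast schedule has $N\lesssim n\log(2+1/(n\tau))$.
- (*Model-free updates*) On a $\sigma$-smoothed system, the algorithm of [11], with its original tolerance, takes $O(n\log(n/\sigma))$ stages in expectation.

All of these results count discounted problems. They do not bound the gradient steps spent within a problem.

Section 2 bounds the number of stages by an area. Section 3 estimates that area for smoothed systems. Section 4 treats the model-free update and the lower bound, and Section 5 concludes.

## 2. COUNTING STAGES BY AREA

In this section, $(A,B)$ is a fixed controllable pair. We show that every short stage uses a definite amount of the area of one curve, and that this curve does not depend on the discount factor.

### 2.1. Geometric Lemmas.

**Definition 3.** Let $\Pi=[I\;0]\in\mathbb R^{n\times(n+m)}$ and $E(z)=z\Pi-W$ for $z\in\mathbb C$. By controllability, $E(z)$ has rank $n$. Let $v(z)\neq0$ be the vector of its $n\times n$ minors, and let the columns of $Y(z)$ be an orthonormal basis of its kernel. Set

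$$D(z)=\|E(z)^+\Pi Y(z)\|_F,\qquad \mathcal A(t)=\int_{|z|\le\bar r+24}D(z)^2\,\mathbf 1\{D(z)>t\}\,d^2z .$$

We also write $G(z)=(zI-A)^{-1}B$. Let $\chi$ and $\chi_r$ be the characteristic polynomials of $A$ and $A+BK_r$. The first lemma is the classical return-difference identity.

**Lemma 1.** (*Poles and Reflections*) *For $z\ne0$, let $z^\sharp=r^2/\bar z$. Then*

$$v(z^\sharp)^*v(z)=\det\big(E(z)E(z^\sharp)^*\big)=\det(H_r)\,\chi_r(z)\,\chi_r(r^2/z).$$

*Proof of Lemma 1.* The first equality is the Cauchy–Binet formula. For all but finitely many $z$,

$$\det\big(E(z)E(z^\sharp)^*\big)=\chi(z)\,\chi(r^2/z)\,\det\big(I+G(z^\sharp)^*G(z)\big).\tag{2.1}$$

Apply (1.1) with $x=G(z)u$ and $x'=G(z^\sharp)u'$. Then $Wy=zx$ and $Wy'=z^\sharp x'$, so the two terms containing $P_r$ on the left cancel. Hence

$$I+G(z^\sharp)^*G(z)=(I-K_rG(z^\sharp))^*H_r(I-K_rG(z)).$$

It remains to use $\det(I-K_rG(z))=\chi_r(z)/\chi(z)$. □

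The next lemma is a version of the monotonicity principle for holomorphic curves.

**Lemma 2.** (*Area*) *It holds that $\partial\bar\partial\log|v|^2=D^2$ and $\int_{\mathbb C}D^2=\pi n$. If $v(z_1)\perp v(z_2)$, then*

$$\int_{|z-z_1|\le16|z_2-z_1|}D^2\ge\frac\pi2 .$$

*Proof of Lemma 2.* Differentiating $\log|v|^2=\log\det(EE^*)$ gives

$$\partial\bar\partial\log|v|^2=\operatorname{Tr}\big((EE^*)^{-1}\Pi(I-E^+E)\Pi^\intercal\big)=D^2 .$$

Therefore the mean $L(t)$ of $\log|v|$ over the circle $|z-z_1|=t$ satisfies

$$tL'(t)=\frac1\pi\int_{|z-z_1|\le t}D^2 .\tag{2.2}$$

Since $v$ is a polynomial of degree $n$, the total integral is $\pi n$.

Now let $s=|z_2-z_1|$. On the disc $|z-z_1|<16s$, choose a holomorphic $f$ whose real part has boundary values $\log|v|$, and put $w=e^{-f}v$. Then $|w|=1$ on the boundary and $|w|\le1$ inside. The Schwarz lemma gives $|w(z)-w(z_1)|\le1/8$ for $|z-z_1|\le s$. By orthogonality, $|w(z_1)|\le|w(z_1)-w(z_2)|\le1/8$. Thus $|w|\le1/4$ on the circle of radius $s$, and $L(16s)-L(s)\ge\log4$. The claim follows from (2.2). □

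**Lemma 3.** (*Counting*) *Let $0<h\le1/2$. If $\mu(r)\le h$ for some $r\in[1,\bar r]$, then $\mathcal A(1/(96h))\ge\pi/4$. In a fast schedule, the number of $k<N$ with $\mu(r_k)\in(h/2,h]$ is $O(\mathcal A(1/(96h)))$. Consequently, for every $t\ge1$,*

$$N\lesssim t+\sum_{j\ge0}\mathcal A(2^jt).\tag{2.3}$$

*Proof of Lemma 3.* Let $\lambda$ be an eigenvalue of $A+BK_r$ of modulus $\varrho_r\ge r/2$. By Lemma 1, $v(\lambda)\perp v(\lambda^\sharp)$. Also

$$|\lambda^\sharp-\lambda|=\mu(r)(1+r/\varrho_r)\le3\mu(r).\tag{2.4}$$

By Lemma 2, the integral of $D^2$ over the disc of radius $48h$ about $\lambda$ is at least $\pi/2$. The points where $D\le1/(96h)$ contribute at most $\pi/4$. This proves the first claim.

The radii $r_k$ counted in the second claim are $\theta h/2$-separated. A point $z$ lies in the disc of stage $k$ only if $\big||z|-r_k\big|\le49h$. The discs therefore have bounded overlap, which proves the second claim.

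Finally, only $O(t)$ stages have margin above $1/(96t)$. Sorting the other stages dyadically gives (2.3). □

### 2.2. A Deterministic Bound.

Let $\tau=\min_{|z|\ge1}\sigma_{min}(E(z))$, where $\sigma_{min}$ is the $n$-th singular value. This is the distance from $(A,B)$ to the complex unstabilizable pairs.

**Theorem 1.** *For a controllable system, $\mu(r)\ge\min\{1/2,\tau/3\}$ for all $r\ge1$, and every fast schedule satisfies*

$$N\lesssim n\log\Big(2+\frac1{n\tau}\Big).$$

*Proof of Theorem 1.* Suppose that $\mu(r)\le1/2$, and take $\lambda$ as in Lemma 3. By Lemma 1, some nonzero $y$ in the range of $E(\lambda^\sharp)^*$ satisfies $E(\lambda)y=0$. By (2.4),

$$\tau|y|\le|E(\lambda^\sharp)y|=|\lambda^\sharp-\lambda|\,|\Pi y|\le3\mu(r)|y| .$$

There are $O(n)$ stages with margin above $1/(2n)$. Since $\mathcal A\le\pi n$, each dyadic range of smaller margins also contains $O(n)$ stages. The ranges below $\tau/3$ are empty. □

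## 3. SMOOTHED CONVERGENCE TO THE UNDISCOUNTED PROBLEM

We now prove the main result. By (2.3), we need the tail of $D(z)$ at a single point $z$. Lemma 4 reduces this to a random matrix with two rows, which removes the dimension $n$. Lemma 5 removes the dependence on the mean of the noise, and Lemma 6 gives the tail.

### 3.1. Reduction to Two Rows.

**Definition 4.** The *two-row model* has parameters $\delta>0$, $\alpha_0\in\mathbb R$, $\zeta_0\in\mathbb C$, row vectors $F_1^0,F_2^0\in\mathbb C^m$, and a matrix $V\in\mathbb C^{k\times m}$ with orthonormal columns, where $k\le2m$. Its variables are $\zeta\in\mathbb C$, a row vector $g\in\mathbb C^k$, and the sign of $\alpha=\pm\sqrt{\delta^2+|\zeta|^2}$, which we call the *sheet*. Set

$$M=\begin{pmatrix}i(\delta-\alpha)&-\zeta&F_1\\-\bar\zeta&i(\delta+\alpha)&F_2\end{pmatrix},\qquad F_1=F_1^0+gV,\quad F_2=F_2^0+\bar gV,$$

and $\Delta=\det(MM^*)$. The variables have density proportional to

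$$|\alpha|^{-m-1}\,\Delta\,p,\qquad p=\exp\big(-(\alpha-\alpha_0)^2-|\zeta-\zeta_0|^2-|g|^2\big).$$

Finally, $d=|M^+\xi|$, where $\xi$ is a unit vector in the kernel of the left $2\times2$ block of $M$.

**Lemma 4.** (*Reduction*) *Let $n\ge2$, $W=W_0+\Xi$ with $W_0$ real, and $\operatorname{Im}z=\delta>0$. Given $W$, let $y$ be a standard complex Gaussian vector in $\ker E(z)$. Then the law of $|E(z)^+\Pi y|/|y|$ is a mixture of laws of $d$ in two-row models with this $\delta$.*

*Proof of Lemma 4.* Write $E=E(z)$. Almost surely, $\Pi y=G(z)u$ has linearly independent real and imaginary parts. Indeed, their dependence is an algebraic condition on $(W,u)$, and it fails when $A=\operatorname{diag}(0,1,0,\dots,0)$ and $Bu=(1,1,0,\dots,0)$. We restrict attention to such $y$.

The map $(W,y)\mapsto Ey$ is then a submersion in each variable. Its real Jacobian in $y$ is $\det(EE^*)$. By the coarea formula, the joint law of $(W,y)$ is proportional to

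$$\det(EE^*)\;\boldsymbol\delta(Ey)\;e^{-|y|^2}\,e^{-\|W-W_0\|_F^2/2}\,dW\,dy,\tag{3.1}$$

where $\boldsymbol\delta$ is the Dirac mass at zero, and we may integrate in either order.

*Change of variables.* Let $S$ be the real plane spanned by $\operatorname{Re}y$ and $\operatorname{Im}y$. Choose orthonormal bases $U$ of $S$ and $U_\perp$ of $S^\perp$, and write $[\operatorname{Re}y\;\operatorname{Im}y]=UX$ with $X\in GL_2(\mathbb R)$. The Blaschke–Petkantschin formula [13] states that $dy\propto|\det X|^{n+m-2}\,dX\,dS$.

Let $\mathsf J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$ and $T=(\operatorname{Re}z)I+\delta X\mathsf JX^{-1}$. The equation $Ey=0$ reads $WU=\Pi UT$, and

$$\boldsymbol\delta(Ey)=|\det X|^{-n}\,\boldsymbol\delta(WU-\Pi UT).$$

Apart from functions of $T$, the variable $X$ thus carries the weight $|\det X|^me^{-\|X\|_F^2}$ against the Haar measure $dX/|\det X|^2$.

In the unitary basis $(1,\pm i)/\sqrt2$, we have

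$$T-(\operatorname{Re}z)I=\begin{pmatrix}i\alpha&\zeta\\\bar\zeta&-i\alpha\end{pmatrix},\qquad\alpha^2-|\zeta|^2=\delta^2 .$$

The invariant measure on this hyperboloid is $d^2\zeta/|\alpha|$. Integrating the weight over the centralizer $\mathbb C^\times$ of $\mathsf J$ leaves a constant times $(|\det X|/\|X\|_F^2)^m$. Since $X\mathsf JX^{-1}=XX^\intercal\mathsf J/\det X$, we have $|\alpha|=\delta\|X\|_F^2/(2|\det X|)$. Hence $T$ carries the measure $|\alpha|^{-m-1}d^2\zeta$.

*Removing the other rows.* Let $L_1=(\Pi U)^+$, and let the rows of $L_2$ be an orthonormal basis of $(\Pi S)^\perp$. Then

$$\begin{pmatrix}L_1\\L_2\end{pmatrix}E\,[U\;U_\perp]=\begin{pmatrix}zI-T&L_1EU_\perp\\0&\tilde E\end{pmatrix}.$$

Condition on $S$ and $\tilde E$. Let $\tilde Y$ be an orthonormal basis of the $m$-dimensional kernel of $\tilde E$, and put $M=[\,zI-T\;\;L_1EU_\perp\tilde Y\,]$. Then $\det(EE^*)$ is a constant multiple of $\det(MM^*)$.

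The left multiplication above sends $\Pi y/|y|$ to $(\xi,0)$, where $\xi$ is a unit vector in $\ker(zI-T)$. Comparing solutions of minimal norm gives $|E^+\Pi y|/|y|=|M^+\xi|$.

Finally, consider the Gaussian factor of $W$ in (3.1). The row spaces of $L_1$ and $L_2$ are orthogonal, and $\|\Pi U\|\le1$. As a function of $(T,L_1WU_\perp)$, this factor is therefore proportional to a Gaussian density with covariance at least $I$. Such a density is an average of translates of the standard Gaussian density.

For each translate, the noise in $L_1WU_\perp$ matters only on the span of the real and imaginary parts of the columns of $\tilde Y$. This span has dimension $k\le2m$. In the basis $(1,\pm i)/\sqrt2$, the two real noise rows become $g$ and $\bar g$. This is the model of Definition 4. □

### 3.2. Estimates in the Two-Row Model.

Exchanging the two rows and the first two columns of $M$ replaces $(\alpha,\zeta,g,F_1^0,F_2^0)$ by $(-\alpha,\bar\zeta,\bar g,F_2^0,F_1^0)$. It therefore suffices to do computations on the positive sheet. There, set

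$$\beta=\frac{i\zeta}{\delta+\alpha},\qquad\omega=1-|\beta|^2=\frac{2\delta}{\delta+\alpha},\qquad f=F_1-\beta F_2,\qquad e=(\delta+\alpha)f .$$

The rows of $M$ satisfy $M_1=\beta M_2+(0,0,f)$, and $\xi\propto(1,\bar\beta)$. The adjugate formula for $(MM^*)^{-1}$ gives

$$d\sqrt\Delta=|\xi_1M_2-\xi_2M_1|\le\min\{\,\omega|M_2|+|f|,\;\|M\|_F\}.\tag{3.2}$$

The Cauchy–Binet formula gives

$$\Delta\ge|e|^2+|F_1\wedge F_2|^2.\tag{3.3}$$

For a unit ball $\mathcal B$ in $(\zeta,g)$-space, let $a$ and $\Theta$ be the values at its center of $1+|\alpha|$ and $1+|\alpha|+|F_1|+|F_2|$. Both change by a bounded factor when the center moves a bounded distance.

**Lemma 5.** (*Localization*)

(1) *On the positive sheet, $\operatorname{vol}\{(\zeta,g)\in\mathcal B:|e|\le\varepsilon\Theta\}\lesssim\varepsilon$ for all $\varepsilon>0$.*

(2) *Fix $\delta$ and a function $\varphi\ge0$. Suppose that on the positive sheet, for all $\mathcal B$, $F_1^0$, $F_2^0$ and $V$,*

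$$\int_{\mathcal B}\varphi(d)\,\alpha^{-m-1}\Delta\le\eta\,a^{-m-1}\Theta^2 .$$

*Then $\mathbb E\varphi(d)\lesssim\eta$.*

*Proof of Lemma 5.* For (1), first suppose that $\Theta\ge10a$. Fix $g$, and choose an index $j$ for which $(s,t)=(F_{1j},F_{2j})$ has norm $\gtrsim\Theta$. Then $e_j=(\delta+\alpha)s-i\zeta t$. If $|t|\le|s|/2$, we have $|e_j|\ge|s||\zeta|/2$. Otherwise, multiply $(s,t)$ by a phase that makes $s$ real, so that $|e_j|\ge|\operatorname{Re}(\zeta t)|$. In both cases the relevant set of $\zeta$ has area $O(\varepsilon)$.

If $\Theta<10a$, fix $\zeta$ instead. Then $e$ is real-affine in $g$, with linear part $g\mapsto((\delta+\alpha)g-i\zeta\bar g)V$. Averaging over the phase of $g$ shows that this map has norm at least $\alpha$. The relevant set of $g$ thus has volume $O(\varepsilon a/\alpha)$. Since $\alpha\ge\max\{|\zeta|,a-2\}$ on $\mathcal B$, the integral of $a/\alpha$ over $\zeta$ is bounded. This proves (1).

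For (2), let $\bar p$ be the function $p$ on the sheet where $\alpha\alpha_0\ge0$. It dominates $p$ on the other sheet. Because $|\alpha|$ is convex in $\zeta$, the function $\log\bar p+2|\zeta|^2+2|g|^2$ is convex.

Let $q$ maximize $\bar p$ on the closure of $\mathcal B$. By convexity there is a vector $l$ with

$$\log\bar p(q+w)\ge\log\bar p(q)+\langle l,w\rangle-2|w|^2\quad\text{for all }w .$$

Thus $\bar p\gtrsim\max_{\mathcal B}\bar p$ on the unit ball $\mathcal B'$ centered at $q+l/|l|$, or at $q$ if $l=0$. By (1) and (3.3), we also have $\int_{\mathcal B'}|\alpha|^{-m-1}\Delta\gtrsim a^{-m-1}\Theta^2$ on either sheet.

The contribution of $\mathcal B$ to $\mathbb E\varphi(d)$, from both sheets, is therefore $O(\eta\,\mathbb P(\mathcal B'))$. Now sum over a cover by unit balls centered on a lattice. The corresponding balls $\mathcal B'$ have bounded overlap. □

**Lemma 6.** (*Tails*) *There is $\delta_0=\delta_0(m)\ge2$ such that, in every two-row model,*

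$$\mathbb P(d>t)\lesssim t^{-2m-2}\quad\text{if }\delta\ge\delta_0,\qquad\qquad\mathbb E\,d^{17/8}\lesssim\delta^{-1/2}\quad\text{if }\delta\le\delta_0 .$$

*Proof of Lemma 6.* *The case $\delta\ge\delta_0$.* We may assume that $t\ge2$. Fix a unit ball $\mathcal B$ on the positive sheet, and let $\mathcal E\subset\mathcal B$ be the set where $d>t$. On $\mathcal B$ we have $\alpha\asymp a$ and $\omega\asymp\omega_0:=\delta/a$. Let $\beta_c$ and $F_c$ be the values of $\beta$ and $F_2$ at the center.

Since $|f|\le\sqrt\Delta$, (3.2) shows that on $\mathcal E$

$$\sqrt\Delta\le2\omega|M_2|/t .\tag{3.4}$$

The ratio $\sqrt\Delta/|M_2|$ is the distance from $(0,0,f)$ to the line $\mathbb CM_2$. The second entry of $M_2$ has modulus at least $\alpha$. Hence, at each point of $\mathcal E$,

$$f=\lambda F_c+O(\omega_0/t)\quad\text{for a scalar }\lambda=O\big(\omega_0/(ta)\big).\tag{3.5}$$

Use $b=a\beta$ as a coordinate in place of $\zeta$. The map $\zeta\mapsto\beta$ is injective. Its tangential and radial derivatives have moduli $1/(\delta+\alpha)$ and $\delta/(\alpha(\delta+\alpha))$. So $b$ ranges over a set of bounded diameter, and $d^2\zeta\lesssim\omega_0^{-1}d^2b$.

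Take two points of $\mathcal E$ with difference $(\dot b,\dot g)$, and let $s=|\dot b|+|\dot g|$. With $\mathcal Lw=(w-\beta_c\bar w)V$, the two values of $f$ differ by $\mathcal L\dot g-(\dot b/a)F_c+O(s/a)$. By (3.5),

$$\mathcal L\dot g=\frac{\dot b+O(\omega_0/t)}{a}\,F_c+\omega_0\,O\Big(\frac1t+\frac s\delta\Big),\tag{3.6}$$

where the first error term is a scalar.

The real-linear map $w\mapsto w-\beta_c\bar w$ has singular values at least $1-|\beta_c|\gtrsim\omega_0$, and $w\mapsto wV$ is a coisometry. Therefore, for any orthogonal projection $\mathcal P$ of $\mathbb C^m$, we have $|\mathcal P\mathcal Lw|\gtrsim\omega_0|w|$ on $(\ker\mathcal P\mathcal L)^\perp$. This subspace has real dimension $2\operatorname{rank}\mathcal P$.

We now restrict $(\dot b,\dot g)$ to a real subspace of dimension $2m$.

- If $|F_c|\le a$, take $\dot b=0$ and $\dot g\in(\ker\mathcal L)^\perp$. Then (3.6) gives $s\lesssim1/t+s/\delta$.
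- If $|F_c|>a$, let $\mathcal P$ project onto $F_c^\perp$. Take $\dot b$ arbitrary and $\dot g\in(\ker\mathcal P\mathcal L)^\perp$. Applying $\mathcal P$ to (3.6) gives $|\dot g|\lesssim1/t+s/\delta$. Since $\|\mathcal L\|\le2$, (3.6) then gives the same bound for $|\dot b|$.

For $\delta_0$ large enough, $s\lesssim1/t$ in both cases. Every translate of the subspace thus meets $\mathcal E$ in a set of diameter $O(1/t)$. By Fubini's theorem, $\mathcal E$ has volume $O(t^{-2m}/\omega_0)$ in the variables $(\zeta,g)$. Together with (3.4), this gives

$$\int_{\mathcal E}\alpha^{-m-1}\Delta\lesssim t^{-2m-2}a^{-m-1}\Theta^2,$$

and Lemma 5(2) applies.

*The case $\delta\le\delta_0$ and $m=1$.* For every $m$, (3.2) gives

$$d^{17/8}\Delta\le\|M\|_F^{17/8}\Delta^{-1/16}.\tag{3.7}$$

By (3.3) and Hölder's inequality,

$$\int_{\mathcal B}d^{17/8}\alpha^{-2}\Delta\lesssim\Theta^{17/8}\Big(\int_{\mathcal B}\alpha^{-8/3}\Big)^{3/4}\Big(\int_{\mathcal B}|e|^{-1/2}\Big)^{1/4}.$$

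The middle factor is $O(a^{-2}\delta^{-1/2})$. The last is $O(\Theta^{-1/8})$ by Lemma 5(1). Lemma 5(2) applies again.

*The case $\delta\le\delta_0$ and $m\ge2$.* Condition on $\zeta$ and on the sheet, which we may take to be positive. Let $\mathbb E_g$ denote expectation over a standard complex Gaussian $g$, and put $\Theta_0=1+\alpha+|F_1^0|+|F_2^0|$.

Terms of different degree in the phase of $g$ are orthogonal. This gives $\mathbb E_g|e|^2\ge\alpha^2$ and

$$\mathbb E_g|F_1\wedge F_2|^2\ge(m-1)\big(|F_1^0|^2+|F_2^0|^2\big)+2,$$

where the last term is the variance of one entry of $gV\wedge\bar gV$. Hence $\mathbb E_g\Delta\gtrsim\Theta_0^2$.

The function $\Delta$ is a nonnegative polynomial of degree at most four in a Gaussian vector. For such polynomials, the Carbery–Wright inequality [5] states that $\mathbb P_g(\Delta\le\varepsilon\,\mathbb E_g\Delta)\lesssim\varepsilon^{1/4}$. Thus $\mathbb E_g\Delta^{-1/8}\lesssim\Theta_0^{-1/4}$. By (3.7) and Cauchy–Schwarz,

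$$\mathbb E_g[d^{17/8}\Delta]\lesssim\Theta_0^2\lesssim\mathbb E_g\Delta .$$

The conditional expectation of $d^{17/8}$ is therefore bounded. □

### 3.3. The Smoothed Bound.

**Theorem 2.** *For every $n$, every $\sigma$-smoothed system with $m$ inputs, and every fast schedule,*

$$\mathbb EN\le C\min\big\{\sigma^{-\kappa},\;n\log(1/\sigma)\big\},$$

*where $C$ depends only on $m$, $\theta$ and $\bar r$.*

*Proof of Theorem 2.* If $n=1$, then $\tau\ge|B|$, and Theorem 1 gives $\mathbb EN\lesssim\log(1/\sigma)$. Let $n\ge2$.

Given $W$, and with $y$ as in Lemma 4, the variable $|E^+\Pi y|^2/|y|^2$ has mean $D^2/m$ and is at most $D^2$. It is therefore at least $D^2/(2m)$ with probability at least $1/(2m)$. Dividing $W$ and $z$ by $\sigma$ multiplies $D$ by $\sigma$, and $D(\bar z)=D(z)$. So, by Lemma 4, the bounds of Lemma 6 hold for $\sigma D(z)$ with $\delta=|\operatorname{Im}z|/\sigma$.

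We integrate separately outside and inside the strip $|\operatorname{Im}z|\le\delta_0\sigma$. For $t\ge1$, this gives

$$\mathbb E\,\mathcal A(t/\sigma)\lesssim\sigma^{-2}t^{-2m}+\sigma^{-1}t^{-1/8}.\tag{3.8}$$

By (2.3),

$$\mathbb EN\lesssim t/\sigma+\sigma^{-2}t^{-2m}+\sigma^{-1}.$$

The choice $t=\sigma^{-1/(2m+1)}$ gives the first bound.

For the second, use (2.3) with $t=1$. Each term with $2^j\le\sigma^{-9}$ is at most $\pi n$. By (3.8), the remaining terms have total expectation $O(1)$. □

**Remark 3.1.** For general cost matrices $Q,R\succ0$, Theorem 2 holds with $\sigma^2$ replaced by

$$\tilde\sigma^2=\sigma^2\lambda_{min}(Q)/\max\{\|Q\|,\|R\|\}.$$

Indeed, in the coordinates $Q^{1/2}x$ and $R^{1/2}u$, the noise has covariance at least $\tilde\sigma^2I$. The excess noise can be absorbed into $[A_0\;B_0]$.

**Remark 3.2.** Take $A_0=0$, $B_0=0$, $\sigma=2/\sqrt n$ and $r_0=10$. With probability tending to one, $\|A\|,\|B\|\le5$, so the zero policy has initial cost at most $2n$. Averaging the logarithm of Lemma 1 over the unit circle, and using $|v|\ge|\chi|$, gives

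$$\det H_1\ge\prod_i\max\{1,|\lambda_i(A)|^2\}.$$

By the circular law [2], a positive fraction of these eigenvalues have modulus above $3/2$. Hence $J=e^{\Omega(n)}$, and the bounds recalled in Section 1.2 are exponential. Theorem 2 gives $\mathbb EN\lesssim n^{(m+1)/(2m+1)}$.

## 4. A GENERALIZATION AND A LOWER BOUND

We first extend the method to an update that uses only cost evaluations. We then show that the exponent $\kappa$ is optimal.

### 4.1. Model-Free Updates.

At radius $r_k$, the algorithm of [11] finds a gain $K$ with $C_{r_k}(K)\le C_{r_k}(K_{r_k})+n$. It then picks $r_{k+1}$ so that

$$2.5\le C_{r_{k+1}}(K)/C_{r_k}(K)\le8,$$

where the lower bound is waived if $r_{k+1}=1$.

Write $s=\log r$. Let $\phi_1,\dots,\phi_n$ be the eigenvalues of $\Phi=(A+BK_r)/r$, and set $m_j=-\log|\phi_j|\in(0,\infty]$ and $S(s)=\sum_j1/m_j$.

**Lemma 7.** (*Step Size*) *Every step of this algorithm except the last satisfies $s_k-s_{k+1}\ge1/(8n+8S(s_k))$.*

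*Proof of Lemma 7.* Let $r=r_k$, $P=P_r$ and $\mathsf C=\binom{I}{K_r}$. Consider the damped trajectory $x_{t+1}=(A+BK)x_t/r$, and put $y_t=(x_t,Kx_t)$ and $\mathcal V(x_0)=\sum_t|y_t|^2$. Taking $u'=K_rx'$ in (1.1) gives $Px_t=\mathsf C^\intercal y_t+\Phi^\intercal Px_{t+1}$. Iterating and using Parseval's identity,

$$\sum_tx_t^\intercal Px_t\le\sup_{|w|=1}\|\mathsf CZ_wP^{-1/2}\|_F^2\;\mathcal V(x_0),\qquad Z_w=(I-w\Phi)^{-1}.$$

Since $\mathsf C^\intercal\mathsf C=P-\Phi^\intercal P\Phi$, we have $Z_w^*\mathsf C^\intercal\mathsf CZ_w=PZ_w+Z_w^*P-P$. The squared norm above is therefore

$$\sum_j\operatorname{Re}\frac{1+w\phi_j}{1-w\phi_j}\le n+2S .$$

The tolerance gives $\mathcal V(x)\le x^\intercal Px+n|x|^2$. Hence $\sum_t\mathcal V(x_t)\le H\mathcal V(x_0)$ with $H=2n+2S$. Applying this $j$ times yields $\sum_t\binom{t+j}{j}|y_t|^2\le H^j\mathcal V(x_0)$. Since $\binom{t+j}j\ge t^j/j!$, we get $\sum_te^{t/(2H)}|y_t|^2\le2\mathcal V(x_0)$. Lowering $s$ by $1/(4H)$ thus at most doubles the cost. □

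**Theorem 3.** *On a $\sigma$-smoothed system, the algorithm above, started at a radius at most $\bar r$, satisfies $\mathbb EN\lesssim n\log(n/\sigma)$.*

*Proof of Theorem 3.* Let $T(s)$ be the mean of $\log|v|^2$ over $|z|=e^s$. By (2.2), $\nu=T''$ is a positive measure of mass $2n$.

By Lemma 1 and Jensen's formula, for $h>0$ the mean of $\log|v(z^\sharp)^*v(z)|$ over $|z|=e^{s+h}$ is $T(s)+\sum_j(h-m_j)_+$. Cauchy–Schwarz then gives

$$\sum_j(h-m_j)_+\le\frac{T(s+h)+T(s-h)}2-T(s)=\frac12\int(h-|t-s|)_+\,d\nu(t).$$

Suppose that $S(s)>n$, and let $a=1/S(s)\le\min_jm_j$. Integrating against $2h^{-3}dh$ over $[a,\infty)$ yields

$$1=aS(s)\lesssim\int\frac{a\,d\nu(t)}{a+|t-s|}.\tag{4.1}$$

Let $\mu_*=\min\{1/2,\min_{[1,\bar r]}\mu\}$, so that $a\ge a_*:=\mu_*/(n\bar r)$. By Lemma 7, only $O(n)$ steps have $S(s_k)\le n$. Every other non-final step has length at least $a/16$, so (4.1) gives

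$$1\lesssim\int\!\!\int_{s_{k+1}}^{s_k}\frac{ds\,d\nu(t)}{a_*+|t-s|}.$$

Summing over these steps, we obtain $N\lesssim n\log(n/\mu_*)$.

By Lemma 3, $\mathbb P(\mu_*\le h)\lesssim\mathbb E\mathcal A(1/(96h))$ for $h<1/2$. For $n\ge2$, (3.8) then gives $\mathbb E\log(1/\mu_*)\lesssim\log(1/\sigma)$. For $n=1$, the same bound follows from Theorem 1. □

**Remark 4.1.** Each stage of this algorithm multiplies the optimal cost by at most $16$. On the systems of Remark 3.2, it therefore needs $\Omega(n)$ stages with probability tending to one. On these systems, Theorem 3 is sharp up to a logarithm, and the spectral update of [1] uses polynomially fewer stages.

### 4.2. Lower Bound.

The example has many separated modes, a few of which the noise leaves almost uncontrollable. A feasible schedule must stop near the modulus of each such mode.

Let $\sigma$ be small, and set $\Lambda=\log(1/\sigma)$, $\ell=\sigma\Lambda^2$ and $\varepsilon=\Lambda^{-1/3}$. Let $z_1,\dots,z_{n/2}$ list the points

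$$(1+j\ell/100)\,e^{i(\pi/4+4k\ell)},\qquad j,k\ge0,\quad j\equiv k\pmod{400},$$

that have modulus at most $\bar r$ and satisfy $4k\ell\le\pi/2$. These points and their conjugates are $3\ell$-separated, and $n\asymp\ell^{-2}$.

Let $B_0=0$, and let $A_0$ be a real normal matrix with eigenvalues $z_j,\bar z_j$ and orthonormal eigenvectors $e_j,\bar e_j$. Let $\Omega_j$ be the disc of radius $\ell$ about $z_j$. Write $\mathcal R(z)=(zI-A)^{-1}$ and $\mathcal R_0(z)=(zI-A_0)^{-1}$.

**Lemma 8.** (*Resolvents*) *For small $\sigma$, with probability at least $1-\sigma^{10}$, the following hold on every circle $\partial\Omega_j$:*

$$\|\mathcal R(z)-\mathcal R_0(z)\|\le\varepsilon/\ell,\tag{4.2}$$

$$\|G(z)\|\le\varepsilon.\tag{4.3}$$

*Proof of Lemma 8.* Fix $z$ on one of the circles. Separation gives $\|\mathcal R_0\|=1/\ell$ and $\|\mathcal R_0\|_F\lesssim\sqrt\Lambda/\ell$. Put $X=(A-A_0)\mathcal R_0$ and $q=\lceil\Lambda\rceil$. We claim that

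$$\mathbb E\|\mathcal R_0X^k\|_F^{2q}\le(2kq)^{kq}\,\sigma^{2kq}\,\|\mathcal R_0\|_F^{2q(k+1)} .$$

Wick's formula gives at most $(2kq)^{kq}$ terms. Each is a product of traces of words in $\mathcal R_0$, its transpose and their conjugates. A pairing identifies row indices of the noise with row indices, and column indices with column indices. A single resolvent factor between two noise factors joins a row index to a column index, so it cannot close a cycle alone. Every word thus has length at least two, and its trace is bounded by the product of the Frobenius norms. This proves the claim.

By Markov's inequality, outside an event of probability $q\sigma^{20}$,

$$\|\mathcal R_0X^k\|_F\lesssim(C\sqrt k/\Lambda)^k\,\|\mathcal R_0\|_F\qquad(1\le k\le q).$$

In particular, $\|X^q\|\le\sigma^{10}$ for small $\sigma$. From $\mathcal R=\mathcal R_0\sum_{k<q}X^k(I-X^q)^{-1}$ we obtain $\|\mathcal R-\mathcal R_0\|_F\lesssim\Lambda^{-1/2}/\ell$.

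Given such an $A$, Gaussian concentration yields $\|\mathcal RB\|_F\lesssim\sigma\sqrt\Lambda\,\|\mathcal R\|_F\lesssim1/\Lambda$, outside an event of probability $\sigma^{20}$. Take a union bound over $O(\sigma^{-2})$ points at spacing at most $\sigma$ on the circles. The resolvent identity extends both estimates to all points of the circles. □

Under (4.2), contour integration shows that the spectral projection $\mathsf P_j$ of $A$ for $\Omega_j$ satisfies $\|\mathsf P_j-e_je_j^*\|\le\varepsilon$. So $\Omega_j$ contains one simple eigenvalue $\lambda_j$. Integrating $(z-z_j)(\mathcal R-\mathcal R_0)$ gives $|\lambda_j-z_j|\le\varepsilon\ell$. We set $b_j=\|\mathsf P_jB\|$.

**Lemma 9.** (*Barriers*) *Assume (4.2) and (4.3), with $\sigma$ small. Let $h>0$ and $r\in[1+\ell,\bar r]$. If $b_j\le h$ and $r\ge|\lambda_j|+4h$, then $\varrho_r\ge|\lambda_j|-2h$.*

*Proof of Lemma 9.* By (4.3), $b_j\le\varepsilon\ell$ for every $j$. The maximum principle, applied to $G(z)-\mathsf P_jB/(z-\lambda_j)$, gives

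$$\|G(z)\|\le b_j/|z-\lambda_j|+3\varepsilon\qquad(z\in\Omega_j).$$

First suppose that $r-|\lambda_j|\le\ell/5$. For $|z-\lambda_j|\le2h$, both $z$ and $z^\sharp$ lie in $\Omega_j$, with $|z|<r$ and $|z^\sharp-\lambda_j|\ge4h$. On the boundary of this disc, $\|G(z^\sharp)^*G(z)\|<1$. The last factor of (2.1) therefore has winding number zero.

The other two factors have exactly one zero in the disc, namely $\lambda_j$. So the left side of (2.1) has a zero there. By Lemma 1 it is a zero of $\chi_r$, and $\varrho_r\ge|\lambda_j|-2h$.

For any $r\in[1+\ell,\bar r]$, some index $i$ has $r-|z_i|\in[\ell/20,\ell/10]$. The case just proved, applied to $i$ with $h=\varepsilon\ell$, gives $\varrho_r\ge r-\ell/5$. This settles the remaining case $r-|\lambda_j|>\ell/5$. □

**Theorem 4.** *Fix $m\ge1$ and $\bar r>1$. For all sufficiently small $\sigma$, on the $\sigma$-smoothed system above, every feasible schedule with $r_0=\bar r$ satisfies*

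$$\mathbb EN\gtrsim\big(\sigma\log^2(1/\sigma)\big)^{-\kappa}\asymp n^{(m+1)/(2m+1)} .$$

*Proof of Theorem 4.* Let $\sigma^2\le h\le\sigma$. Call $j$ *weak* if $1+2\ell\le|z_j|\le\bar r-2\ell$ and $b_j\le h$.

Assume (4.2) and (4.3), and let $j$ be weak. By Lemma 9, the first radius of the schedule below $|\lambda_j|+4h$ is at least $|\lambda_j|-2h$. Therefore $N\ge Z_1-Z_2$, where $Z_1$ counts weak indices and $Z_2$ counts weak pairs with $\big||\lambda_j|-|\lambda_k|\big|\le6h$.

Condition on an $A$ satisfying (4.2). Then $b_j=\|\mathsf P_j\|\,|p_j^*B|$, where $p_j$ is a unit left eigenvector within $O(\varepsilon)$ of $e_j$. For $j\ne k$, the real and imaginary parts of $(p_j^*B,p_k^*B)$ form a centered Gaussian vector with covariance $\frac{\sigma^2}2(I+O(\varepsilon))$. With $w=h/\sigma$, it follows that

$$\mathbb P(b_j\le h\mid A)\asymp w^{2m},\qquad\mathbb P(b_j\le h,\;b_k\le h\mid A)\lesssim w^{4m}.$$

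Next, we bound the probability that (4.2) holds and $\big||\lambda_j|-|\lambda_k|\big|\le6h$. This requires $\big||z_j|-|z_k|\big|\le\ell$, which is true of $O(n/\ell)$ pairs.

For such a pair, put $\mathsf V=2\operatorname{Re}\big(\tfrac{z_j}{|z_j|}e_je_j^*\big)$. Write $A=A'+t\mathsf V$, where $t\sim N(0,\sigma^2/2)$ is independent of $A'$. If (4.2) holds for one $t\in[-\sigma\Lambda,\sigma\Lambda]$, then it holds on this whole interval with $2\varepsilon$ in place of $\varepsilon$. There, for every index $i$,

$$\frac{d\lambda_i}{dt}=\operatorname{Tr}(\mathsf P_i\mathsf V)=e_i^*\mathsf Ve_i+O(\varepsilon).$$

So $|\lambda_j|-|\lambda_k|$ has derivative $1+O(\varepsilon)$ in $t$. The probability in question is thus $O(w+e^{-\Lambda^2})=O(w)$.

The failure of (4.3) costs at most $n\sigma^{10}$ in expectation. Altogether, for constants $c,C>0$,

$$\mathbb EN\ge c\,nw^{2m}-C\,\frac n\ell\,w^{4m+1}-n\sigma^{10}.$$

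Choose $w^{2m+1}=c\ell/(2C)$, which is allowed for small $\sigma$. Then $\mathbb EN\gtrsim\ell^{-2+2m/(2m+1)}=\ell^{-\kappa}$. □

## 5. DISCUSSION AND CONCLUSION

For a fixed number $m$ of inputs and a fixed initial discount factor, Theorems 2 and 4 show that the $\gamma$-iteration with exact solves has smoothed stage complexity $\sigma^{-(2m+2)/(2m+1)}$, up to a power of $\log(1/\sigma)$. The supremum here is over all dimensions and all systems. No feasible schedule has a better exponent, even one chosen with full knowledge of the system. Short stages occur only where the area of the curve $z\mapsto\ker E(z)$ concentrates, and noise makes this rare even when the optimal cost is exponentially large.

**Future Work.** Three questions are left open.

*Work Within a Stage.* We have not quantified the tolerance needed by the spectral update, and the standard bounds on gradient steps within a stage still depend on the optimal cost. A smoothed bound on the total number of steps would need to address both points.

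*Centered Gaussian Systems.* Theorem 4 uses a designed mean $A_0$. We expect the upper bound $n^{(m+1)/(2m+1)}$ of Remark 3.2 to be attained for $A_0=0$ as well. A proof would also remove the logarithmic gap.

*Many Inputs.* Our constants depend on $m$. The regime in which $m$ grows with $n$ calls for a sharper version of Lemma 6.
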